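# How Good Is the Optimal Leaf Ordering of an Average Linkage Tree?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A clustered heat map is commonly drawn by building an average linkage tree and then ordering its leaves to minimize the total distance between neighbors. This ordering is optimal only among those that the tree allows. We ask how much longer it can be than the best of all orderings.

**Results:** For $n$ points in a metric space, the worst-case ratio for the binary average linkage tree is $\Theta(\sqrt{\log n/\log\log n})$. The upper bound holds in every metric space, and the lower bound is attained in the Euclidean plane. Average linkage with optimal leaf ordering therefore has an asymptotically better guarantee than the nearest neighbor and greedy heuristics for the travelling salesman problem. Allowing more children per node can do harm: when exactly $k$ clusters are merged in each step, the ratio can be $\Omega(k)$ on $k^2$ points.

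## 1 Introduction

Bar-Joseph *et al.* [2] organize expression data in two steps. They build a tree by average linkage, merging two or more clusters at a time, and then compute the best leaf order consistent with the tree. The second step minimizes the length of a travelling salesman path, while the first takes no account of that length. We determine how much the first step can cost the second.

One might expect a large loss. Average linkage is greedy, and it is steered by the multiplicities of points, which have no effect on the shortest path. Even greedy methods designed for the travelling salesman problem lose a factor of $\Theta(\log n)$. We show that for metric data the binary tree loses only $\Theta(\sqrt{\log n/\log\log n})$ in the worst case.

This expression comes from one mechanism. A cluster that absorbs heavier and heavier neighbors can travel $M$ times its merge height. A single outlier at the end of the trip then forces the ordering to retrace it. Such outliers lengthen the shortest path by only a $1/M$ fraction, so the construction can be repeated on $M$ scales. Each scale multiplies the number of points by $M^{\Theta(M)}$, which gives $\log n\approx M^2\log M$. Most of the paper is devoted to proving that no metric does worse.

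Section 2 states the results and gives the lower bounds. Section 3 proves the upper bound, using two lemmas that are proved in the Appendix. Section 4 lists open questions.

### 1.1 Related work

Algorithms for optimal leaf ordering appear in [2, 3, 4, 6]. They take the tree as given. Tree-constrained and unconstrained orderings have been compared on data [1, 11], but we know of no earlier worst-case bound for the average linkage tree beyond the trivial ratio $n-1$. Among travelling salesman heuristics, nearest neighbor [16], greedy and Clarke–Wright [5] have ratio $\Theta(\log n)$. Deineko and Tiskin [10] study the best tour consistent with a minimum spanning tree, where a factor of 2 is automatic.

Average linkage has been analyzed for Dasgupta-type objectives [7, 8] and for cohesion and separability [14]. The closest work to ours is that of Laber and Batista [14]. They show that the diameter of a cluster is $O(\log n)$ times the current merge height. They also give a chain of rapidly growing weights on a line for which this factor is $\Omega(\log n/\log\log n)$. Our lower bound uses a variant of their chain, and our inequality (2) is a form of their upper bound argument.

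We also use the principle that a short curve is nearly straight at most locations and scales. It goes back to Jones [13], Okikiolu [15] and Schul [17], and David and Schul [9] proved a sharp form for doubling metric spaces. We need a cruder form without the doubling assumption. We prove it following their distinction between bent arcs and straight arcs with a neighbor. Lemma 3.1 is the John–Nirenberg argument [12].

## 2 Trees that cannot be ordered well

### 2.1 Problem statement

Let $(X,d)$ be a metric space with $n$ points. For sets $A,B$, let $D(A,B)$ be the average of $d$ over $A\times B$. Average linkage starts from singletons and repeatedly merges two current clusters minimizing $D$, with ties broken arbitrarily. We identify the nodes of the resulting tree $T$ with clusters. A node $C$ with children $A,B$ has **height** $h(C)=D(A,B)$, and leaves have height 0.

The length of an ordering $x_1,\dots,x_n$ is $\sum_i d(x_i,x_{i+1})$. An ordering is **consistent** with $T$ if every node occupies consecutive positions. Let $\mathrm{OLO}(T)$ be the least length of a consistent ordering, and let $L$ be the least length of any ordering. This is the setting of [2] with similarity $-d$.

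**Theorem 2.1** *For every metric space on $n$ points and every binary average linkage tree $T$,*
$$\mathrm{OLO}(T)=O\Big(L\sqrt{\log n/\log\log n}\Big).$$
*For every large $n$ there are $n$ points in the Euclidean plane for which this bound is attained up to a constant factor.*

The triangle inequality is needed. Give the pair $a,b$ dissimilarity 1, consecutive pairs of $u,a,c,b,v$ dissimilarity 2, and all other pairs a large dissimilarity $Z$. Then $L=8$, while every ordering with $a$ next to $b$ has length at least $Z$.

### 2.2 The lower bound in the plane

Let $M$ be a large integer, and set $\Lambda=M^5$, $N_j=\Lambda^{(M+1)j}$ and $u_j=(2M+8)^j$. We use points with multiplicities. All comparisons below are strict, so coincident points can afterwards be separated slightly.

A *gadget* $G_j$ has a central *hub* on the horizontal axis, whose multiplicity may be any integer that is at least $\Lambda N_j$. Its other points have total multiplicity at most $N_j$. The gadget $G_0$ is just a hub. We build $G_{j+1}$ as follows.

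- Place $2M+1$ copies of $G_j$ in a row. The middle copy supplies the hub of $G_{j+1}$.
- On each side, the $i$-th copy from the outside ($1\le i\le M$) has hub multiplicity $\Lambda^iN_j$. Its hub is at distance $(1+i/M^2)u_j$ from the next hub inward.
- Add one point, the *spike*, at distance $3u_j$ above the middle hub.

The multiplicity outside the new hub is indeed at most $N_{j+1}$. Let $b_j$ be the half-width of $G_j$. By induction $2b_{j+1}\le(2M+3)u_j$. Hence, inside $G_M$, every copy of $G_{j+1}$ is at distance at least $5u_j$ from all other points.

**The tree.** We claim that each copy of $G_{j+1}$ is assembled at heights below $4u_j$, with its spike joining last. By induction its copies of $G_j$ are assembled first.

Consider a single copy, a union of the first $i$ copies on one side, or any union of copies containing the middle one. All but an $O(1/\Lambda)$ fraction of its points lie at its heaviest hub. So the average distances between such clusters equal the distances between their heaviest hubs up to $O(u_j/M^4)$. Successive gaps differ by $u_j/M^2$, so each side merges from the outside in, at heights below $2u_j$. The spike is at distance at least $3u_j$ from every hub. It therefore joins last, at a height close to $3u_j$.

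**The orderings.** Given a consistent ordering of $G_j$, extend both of its ends horizontally to the boundary of the vertical strip occupied by $G_j$. Let $e_j$ be the least horizontal length of such a walk.

In a walk for $G_{j+1}$, the points of each copy of $G_j$ are consecutive. Extend that part of the walk in both directions until it reaches the boundary of the copy's strip. This gives $2M+1$ pieces in disjoint strips, each of horizontal length at least $e_j$. The spike comes first or last, so the walk also contains a leg between the boundary and the spike. The part of this leg outside the middle strip belongs to none of the pieces. Therefore
$$e_{j+1}\ge(2M+1)e_j+Mu_j .$$
It follows that $e_M\ge M^2(2M+1)^{M-1}=\Omega(Mu_M)$, and $\mathrm{OLO}(T)\ge e_M-u_M$.

The axis and the vertical segments to the spikes form a tree of length at most $u_M+3Mu_{M-1}$, so $L\le5u_M$. The ratio is $\Omega(M)$. By adjusting the last hub we can reach any $n\ge2\Lambda N_M=\exp(O(M^2\log M))$. This proves the second part of Theorem 2.1. ■

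### 2.3 K-ary trees

For a fixed $k$, the construction of [2] merges a set of $k$ clusters minimizing the sum $V$ of their pairwise average distances. The exact rule searches all $k$-sets. The heuristic rule searches the sets formed by a cluster and its $k-1$ nearest clusters.

**Theorem 2.2** *For every $k\ge3$ there is a metric space on $k^2$ points where both rules, with the number of children fixed at $k$, give $\mathrm{OLO}(T)=\Omega(kL)$.*

**Proof:** For $1\le j\le k$, let column $j$ consist of $(1,j),\dots,(k-1,j)$ and $(k-1+j,j)$. The distance between $(i,j)$ and $(i',j')$ is $|j-j'|$, plus $k/5$ if $i\ne i'$.

Take any $k$ points. Let $H$ be the sum of $|j-j'|$ over their pairs, and let $P$ be the number of pairs sharing a row. If a row holds $a$ of the points, each of the $k$ points has total horizontal distance at least $a(a-1)/4$ to them. Thus $H\ge kP/4$, and
$$V=\tfrac k5\Big(\tbinom k2-P\Big)+H\ \ge\ \tfrac k5\tbinom k2+\tfrac H5 .$$
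So the columns are the only minimizers. A set containing an already merged column is also worse, since its value is an average of values of point sets that are not columns.

Every unmerged column is a candidate for the heuristic rule, because it consists of $(k-1+j,j)$ and its $k-1$ nearest clusters. Hence both rules merge all the columns first. A consistent ordering then has length at least $k(k-1)k/5$, while going row by row costs $O(k^2)$. ■

## 3 Ordering the average linkage tree

We follow the merges along a shortest path through $X$. Where the path looks like a line, merges join neighbors and cost nothing extra. The other merges have total height $O(L)$. They may force us to retrace the distance that a cluster has travelled, and Section 3.4 bounds this cost.

### 3.1 Notation and basic facts

Embed $X$ isometrically in $\ell_\infty^n$. Let $\gamma:[0,L]\to\Gamma$ be the polygonal path of a shortest ordering, traversed at unit speed. An *arc* is the image of a parameter interval, and $U(y,\rho)$ is the closed ball in $\Gamma$. For a function $f$, let $f(A)$ be its average over $A$. For a merge $C=A\cup B$ we write $p=|A|/|C|$ and $q=|B|/|C|$.

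The function $D$ satisfies the triangle inequality. At a merge of height $h$ all current clusters are at mutual distance at least $h$, and averaging preserves this. So heights never decrease.

Set $w=0$ on leaves and $w(C)=\frac12\big(h(C)+\max\{w(A),w(B)\}\big)$. Since $D(C,C)=p^2D(A,A)+q^2D(B,B)+2pq\,h(C)$, induction gives
$$\max\{D(C,C),\,h(C)/2\}\le w(C)\le h(C).\tag{1}$$
In particular $C$ has a *medoid*, a point $x\in C$ with $D(x,C)\le w(C)$.

**Lemma 3.1** *If $f$ is 1-Lipschitz, then at most a $2^{-j}$ fraction of the points of a node $C$ satisfy $|f(x)-f(C)|>3j\,h(C)$.*

**Proof:** Put $h=h(C)$. Let $u(t)$ be the maximum, over nodes $C'\subseteq C$, of the fraction of $C'$ with $|f(x)-f(C')|>t$. Fix $C'$ and consider its maximal descendants $A$ with $|f(A)-f(C')|>2h$. By (1) they hold at most half of $C'$, and by maximality $|f(A)-f(C')|\le3h$. All other points deviate by at most $2h$. Hence $u(t+3h)\le u(t)/2$ for $t\geq0$. ■

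The **center** $c_C$ is a point of $\Gamma$ minimizing $\sum_{x\in C}d(c_C,x)^2$. Comparing it with a medoid and using Lemma 3.1, we get $D(c_C,C)=O(h(C))$. By the same lemma, $d(c_C,x)/h(C)$ has an exponential tail over $x\in C$.

Let $E_0\subset\dots\subset E_m$ be nodes, each a child of the next, and put $q_l=1-|E_{l-1}|/|E_l|$. Step $l$ changes $D(z,\cdot)$ by at most $q_lh(E_l)$ for every $z$. Therefore
$$d(c_{E_0},c_{E_m})\le\sum_l q_l\,h(E_l)+O(h(E_m)).\tag{2}$$

A **scale** is a number $r=2^i\le L$ with $i\in\mathbb Z$. **Phase** $r$ consists of the merges with height in $[r,2r)$, and the nodes they create *have scale* $r$. A **token** is a pair $(A,r)$ such that $A$ is current at the start of phase $r$ or is created during it. A **place** is a pair $(y,r)$ with $y\in\Gamma$. The place of a token $(A,r)$, or of a node $A$ of scale $r$, is $(c_A,r)$.

### 3.2 Regular places

A ball $W$ is **$\varepsilon$-straight** if it contains neither end of $\gamma$ and has the following two properties.

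- **(S1)** Some 1-Lipschitz $f:\Gamma\to\mathbb R$, called a *chart*, satisfies $d(z,z')\le|f(z)-f(z')|+\varepsilon$ on $W$.
- **(S2)** If $z_1,z_2,z_3$ occur in this order on an arc inside $W$, then $d(z_1,z_2)+d(z_2,z_3)\le d(z_1,z_3)+\varepsilon$.

These properties pass to smaller balls. Together they imply that
$$\text{on an arc in }W,\ f\text{ stays within }\varepsilon\text{ of the segment between its end values.}\tag{3}$$
So the diameter of such an arc exceeds the distance between its ends by at most $3\varepsilon$.

A place $(y,r)$ is **$K$-straight** if $U(y,Kr)$ is $(r/K)$-straight. Its **first strand** is the earliest component of $\gamma^{-1}(U(y,Kr))$ whose arc meets $U(y,Kr/2)$. Both ends of this arc are at distance $Kr$ from $y$. For $K\ge10$, (3) shows that $f-f(y)$ has opposite signs at the two ends. Hence on the first strand $f$ takes every value within $(K-1)r$ of $f(y)$.

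A node of scale $r$ is **crowded** if more than $N$ nodes of scale $r$ have centers within $r$ of its center. Here $N$ is an absolute constant, fixed in Lemma 5.2. Put $K=Q^{15}$. A place $(y,r)$ is **$Q$-regular** if it is $K$-straight and no crowded node with scale in $[r/K,r]$ has its center in $U(y,Kr)$. A token is $Q$-regular if its place is.

The next two lemmas are proved in the Appendix. Both hold for all $Q$ above an absolute constant.

**Lemma 3.2** *The scales of the tokens that are not $Q$-regular sum to at most $Q^{O(1)}L$.*

**Lemma 3.3** *Let $(y,r)$ be $Q$-regular, with chart $f$.*

*(a) Let $r'\in[r/Q^5,r]$ be a scale and let $r'\le\rho\le3Qr$. A ball of radius $\rho$ centered in $U(y,3Qr)$ contains the centers of $O(\rho/r')$ tokens of scale $r'$.*

*(b) A node $A$ with $h(A)<2r$ and $c_A\in U(y,Qr)$ satisfies $|f(c_A)-f(A)|\le r/Q$. Two distinct such nodes that are current at the same time satisfy $D(A,B)\le|f(A)-f(B)|+r/Q$.*

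*(c) If a nonroot node $C$ has $r/\sqrt Q\le h(C)<2r$ and $c_C\in U(y,Qr/2)$, then its parent has height at least $(1+\min\{p,q\})(h(C)-r/Q)$.*

Fix a large constant $\beta$, and then a much larger constant $Q_0$. From now on **regular** means $Q_0$-regular.

### 3.3 Constructing an ordering

For $z\in\Gamma$, let $\tau_r(z)$ be the first time at which $\gamma$ is within $r/20$ of $z$. If $(y,r)$ is regular and $z\in U(y,Q_0r)$, then the first strand passes within $r/20$ of $z$. So both $\tau_r(z)$ and $\tau_{2r}(z)$ lie in the first strand. The **position** of a token $(A,r)$ is $\tau_r(c_A)$.

We view the clustering as a sequence of **events**, starting in the phase of the first merge. A *merge* in phase $r$ replaces $(A,r)$ and $(B,r)$ by $(A\cup B,r)$. At the end of the phase, *promotions* replace each current token $(A,r)$ by $(A,2r)$, one at a time.

The *interval* of an event is the smallest interval containing the positions of its old and new tokens. The event is **tame** if the arc of this interval has diameter at most $3r$ and no other current token has its position in the interval. Tame events preserve the order of positions, apart from joining the two merged tokens.

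**Lemma 3.4** *Let $(y,r)$ be regular. An event of phase $r$ with an old token centered in $U(y,Q_0r/2)$ is tame, and its interval lies in the first strand of $(y,r)$.*

**Proof:** Let $A,B$ be the old clusters and $h$ the merge height. For a promotion take $A=B$ and $h=r$. The centers involved are within $O(r)$ of each other, so their positions lie in the first strand.

The segment between $f(A)$ and $f(B)$ has length at most $h<2r$ and contains $f(A\cup B)$. By Lemma 3.3(b) and (3), on the arc of the event $f$ stays within $r/10+2r/Q_0$ of this segment. This bounds the diameter.

If another current cluster $E$ had its position in the interval, then $f(E)$ would be within $r/4$ of the segment. It would then be within $h/2$ of $f(A)$ or $f(B)$. Since $D(E,A),D(E,B)\ge h$, this contradicts Lemma 3.3(b). ■

Call an event *regular* if its old tokens are regular. Regular events are tame, and by Lemma 3.2 the scales of the irregular events sum to $O(L)$.

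Let $\lambda_r(s,t)$ be the infimum of $\sum_i d(\gamma(t_{i-1}),\gamma(t_i))$ over finite sequences from $s$ to $t$ in which consecutive terms bound arcs of diameter at most $3r$. This is a pseudometric, it is nonincreasing in $r$, and $d(\gamma(s),\gamma(t))\le\lambda_r(s,t)\le|s-t|$. Inserting a term into a sequence shows that
$$\lambda_r(s,t)+\lambda_r(t,s')\le\lambda_r(s,s')+6r\qquad(s\le t\le s').\tag{4}$$

We keep the current tokens in a list sorted by position, between two fixed dummy entries at $0$ and $L$. Each cluster $A$ has two **ports** $a_A,b_A\in[0,L]$. It also has a walk from $\gamma(a_A)$ to $\gamma(b_A)$ that contains a consistent ordering of $A$ as a subsequence. The ports of the dummies are at their positions. In phase $r$ put
$$\Phi=\text{total length of the walks}+\sum_{A\text{ directly before }B}\lambda_r(b_A,a_B).$$
At the end, $\mathrm{OLO}(T)\le\Phi$.

Initially both ports of each point are at its position. The first scale $r$ satisfies $(n-1)r\le L$, so $\Phi=O(L)$. Doubling $r$ does not increase $\Phi$.

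To **reset** a port, we move it to the position of its token and extend the walk accordingly. This adds at most $2\lambda_r(\text{port},\text{position})$ to $\Phi$. Events are handled as follows.

- *Regular promotion.* Keep the walk and the ports.
- *Regular merge.* By tameness one old token, $A$, is directly before the other, $B$. Join $\gamma(b_A)$ to $\gamma(a_B)$ and keep the ports $a_A,b_B$. The list stays sorted and $\Phi$ does not increase.
- *Irregular event.* Reset the ports of the old tokens and remove these tokens from the list. Join and extend their walks, at cost $O(r)$, to a walk with both ports at the new position. Reset the two facing ports of the entries between which the new token belongs, and insert it. By (4) the insertion costs at most $6r$.

Thus $\mathrm{OLO}(T)$ is at most $O(L)$ plus the cost of the resets, and each irregular event causes at most six resets.

Consider a port that is reset in phase $r$. Since it was last placed at the position of its token, it has been carried through regular events only. Call the merges of one phase $r'$ in this history a **sweep**. If they move the position from $t$ to $t'$, the *length* of the sweep is $\lambda_{r'}(t,t')$. Each sweep belongs to one reset, and each merge belongs to at most two sweeps.

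Given $M\geq1$, call the sweep *long* if its length exceeds $Mr'$. The promotions and the other sweeps in one history contribute at most $\sum_{r'\le r}(M+3)r'=O(Mr)$. Hence
$$\mathrm{OLO}(T)\le O(ML)+2\cdot(\text{total length of the long sweeps}).\tag{5}$$

### 3.4 Bounding the long sweeps

**Lemma 3.5** *For all $M$ above an absolute constant, the long sweeps have total length*
$$O\Big(ML+\frac{L\log n}{M\log M}\Big).$$

Taking $M$ to be a constant multiple of $\sqrt{\log n/\log\log n}$ in (5) completes the proof of Theorem 2.1.

**Proof:** We show that the cluster of a point near the middle of a long sweep must itself have travelled far. This can happen to one point at only a few scales.

*Dividing a sweep.* Fix a long sweep in phase $r$ from $t$ to $t'$. Assume $t<t'$, the other case being symmetric. Put $I=[t,t']$ and $R=\beta r$.

The intervals of the merges of the sweep cover $I$. So every $s\in I$ lies in the first strand of a regular old token of the sweep, whose center is within $4r$ of $\gamma(s)$. By (3), for $s\in I$ and $d(z,\gamma(s))\le2R$,
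$$\text{the arc between }s\text{ and }\tau_r(z)\text{ has diameter at most }d(z,\gamma(s))+r.\tag{6}$$

Choose $t=s_0<\dots<s_m\le t'$ greedily, so that consecutive terms bound arcs of diameter $R$ and the remaining arc is smaller. Each of these arcs lies in a first strand. Subdividing it at values of the chart spaced $r$ apart shows that its ends are at $\lambda_r$-distance $O(R)$. The sweep therefore has length $O((m+1)R)$, and $m=\Omega(M)$.

The points $y_j=\gamma(s_j)$ are at mutual distance at least $R/2$. Indeed, if $d(y_j,y_k)<R/2$, apply (6) with $z=y_k$ to both $s_j$ and $s_k$. The arc between $s_j$ and $s_k$ would then have diameter less than $R$. Let $A_j$ be a regular old token of the sweep within $4r$ of $y_j$. These tokens are distinct.

Put $Q=M^c$, where the constant $c\in(0,1]$ is so small that the bound of Lemma 3.2 is at most $ML$. Call $j$ *fine* if $A_j$ is $Q$-regular. Each token serves at most two sweeps. So the long sweeps with more than $m/12$ indices that are not fine have total length $O(ML)$. From now on we exclude them.

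*Following a point.* Let $m/3\le j\le2m/3$, and let $x\in X$ be within $R/10$ of $y_j$. Let $\{x\}=E_0\subset E_1\subset\cdots$ be the clusters containing $x$ up to the end of the sweep. Put $h_l=h(E_l)$, $p_l=|E_{l-1}|/|E_l|$, $q_l=1-p_l$ and $\sigma_l=\tau_r(c_{E_l})$. By (6), $s_{j-1}<\sigma_0<s_{j+1}$.

Some $\sigma_l$ lies outside $(t,t')$. Otherwise, by Lemma 3.4, every event involving the cluster of $x$ during the sweep is tame. This cluster starts to the right of the sweeping cluster, whose events are also tame. So it ends to the right of the sweeping cluster or merged with it. Its position is then at least $t'$, a contradiction.

Consecutive centers $c_{E_l}$ are $O(r)$ apart. By (6), until $\sigma_l$ first leaves $(t,t')$, it moves across arcs of diameter $O(r)$. Hence the centers come within $O(r)$ of $y_k$ for every $k<j$ or for every $k>j$. This includes at least $m/4$ fine indices $k$.

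For each such $k$, the centers start outside $U(y_k,R/5)$. Apply (2) from their last entry into this ball until they come within $O(r)$ of $y_k$. This gives
$$\sum_{l:\ c_{E_l}\in U(y_k,R/5)}q_lh_l\ \ge\ R/5-O(r)\ \ge\ 2r.\tag{7}$$
The $O(r)$ term does not depend on $\beta$, which we chose large. The balls in (7) are disjoint.

*Classifying the steps.* Put $P=Q^{1/4}$. Call step $l$ *paid* if $p_l\le1/P$ or $h_l\le r/P$. Call it *steep* if $E_l$ is the root or its parent has height at least $(1+P^{-2})h_l$. The heights of the steep steps grow geometrically, so they sum to $O(P^2r)$.

Consider a step in one of the balls of (7) that is neither paid nor steep. Lemma 3.3(c) gives $\min\{p_l,q_l\}\le2P^{-2}$, and hence $q_l\le2P^{-2}$. By Lemma 3.3(a) the ball contains $O(P)$ nodes with heights in $(r/P,2r)$. So these steps contribute $O(r/P)\le r$ to (7). Summing over the balls, and using $P^2\le\sqrt M$, we get
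$$\sum_{l\text{ paid}}\frac{q_lh_l}{r}\ \ge\ \frac m4-O(P^2)=\Omega(M).\tag{8}$$

*Counting scales.* Now fix $x$ and consider its whole chain up to the root. Since $\prod p_l=1/n$, we have $\sum q_l\le\ln n$, and at most $\ln n/\ln P$ steps have $p_l\le1/P$. Step $l$ can appear in (8) only when $r>h_l/2$. Over all scales it therefore contributes at most 4 if $p_l\le1/P$, and at most $2q_l/P$ otherwise. The total is $O(\log n/\log M)$. So a given $x$ satisfies (8) at only $O(\log n/(M\log M))$ scales.

For $s\in[0,L]$, let $x(s)$ be the vertex of $\gamma$ whose parameter is nearest to $s$. For each remaining sweep and each $j\in[m/3,2m/3]$, mark the parameters $s$ within $r$ of the parameter of a medoid of $A_j$. They have measure at least $r$, so the length of the sweep is at most a constant times the measure it marks.

For a marked $s$ we have $d(x(s),y_j)\le R/10$, so $x(s)$ satisfies (8) at scale $r$. By Lemma 3.3(a), a parameter is marked $O(1)$ times in each phase. It is therefore marked $O(\log n/(M\log M))$ times in all. Integrating over $[0,L]$ proves the lemma. ■

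## 4 Summary and future work

For metric data, requiring an ordering to respect the binary average linkage tree costs a factor of $\Theta(\sqrt{\log n/\log\log n})$ in the worst case. General metrics are no worse than the plane, up to a constant. The constants in our upper bound are large, and we have not tried to improve them.

Three cases remain open. For $k$-ary trees we have only a lower bound, and it does not cover the permutation test that [2] uses to reduce the number of children. One minus the Pearson correlation is not a metric, so Theorem 2.1 does not apply to it. The theorem does apply when both clustering and ordering use the Euclidean distance between standardized profiles. Finally, our proof depends on averaging, and we do not know the ratio for complete linkage.

## References

[1] D. A. Aliyev and C. L. Zirbel. Seriation using tree-penalized path length. *European Journal of Operational Research*, 305, 2023.

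[2] Z. Bar-Joseph, E. D. Demaine, D. K. Gifford, N. Srebro, A. M. Hamel, and T. S. Jaakkola. K-ary clustering with optimal leaf ordering for gene expression data. *Bioinformatics*, 19, 2003.

[3] Z. Bar-Joseph, D. K. Gifford, and T. S. Jaakkola. Fast optimal leaf ordering for hierarchical clustering. *Bioinformatics*, 17:S22–S29, 2001.

[4] U. Brandes. Optimal leaf ordering of complete binary trees. *Journal of Discrete Algorithms*, 5, 2007.

[5] J. Brecklinghaus and S. Hougardy. The approximation ratio of the greedy algorithm for the metric traveling salesman problem. arXiv:1412.7366.

[6] R. E. Burkard, V. G. Deineko, and G. J. Woeginger. The travelling salesman and the PQ-tree. *Mathematics of Operations Research*, 23, 1998.

[7] M. Charikar, V. Chatziafratis, and R. Niazadeh. Hierarchical clustering better than average-linkage. arXiv:1808.02227.

[8] V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, and C. Mathieu. Hierarchical clustering: objective functions and algorithms. arXiv:1704.02147.

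[9] G. C. David and R. Schul. A sharp necessary condition for rectifiable curves in metric spaces. arXiv:1902.04030.

[10] V. Deineko and A. Tiskin. Minimum-weight double-tree shortcutting for metric TSP: bounding the approximation ratio. arXiv:0711.2399.

[11] M. Hahsler, K. Hornik, and C. Buchta. Getting things in order: an introduction to the R package seriation. *Journal of Statistical Software*, 25, 2008.

[12] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14, 1961.

[13] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[14] E. S. Laber and M. Batista. On the cohesion and separability of average-link for hierarchical agglomerative clustering. arXiv:2411.05097.

[15] K. Okikiolu. Characterization of subsets of rectifiable curves in $\mathbb R^n$. *Journal of the London Mathematical Society*, 46, 1992.

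[16] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6, 1977.

[17] R. Schul. Subsets of rectifiable curves in Hilbert space: the analyst's TSP. *Journal d'Analyse Mathématique*, 103, 2007.

## 5 Appendix

We first show that few places fail to be straight and that few nodes are crowded. We then prove Lemmas 3.2 and 3.3.

**Lemma 5.1** *Let $K\ge10$. For each scale $r$, let $Y_r\subseteq\Gamma$ be an $(r/10)$-separated set of points $y$ such that $(y,r)$ is not $K$-straight. Then $\sum_r r|Y_r|\le K^{O(1)}L$.*

**Proof:** Let $\ell(u)$ be the infimum of the total chord length over partitions of $\gamma$ into arcs of diameter at most $u$. Let $H(u)$ be the infimum of the total diameter over finite covers of $\Gamma$ by sets of diameter at most $u$. Both functions are nonincreasing and take values in $[0,L]$. Put
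$$\rho=2Kr,\qquad\delta=\frac r{20K},\qquad\eta=\frac\delta{10},\qquad\Delta_r=(\ell+H)(\eta)-(\ell+H)(22\rho).$$
By telescoping, $\sum_r\Delta_r=O(L\log K)$.

Fix $r$. Take a partition and a cover attaining $\ell(\eta)$ and $H(\eta)$ up to an arbitrarily small error, which we suppress. The *mass* of a set is the total diameter of the members of the cover that meet it. A connected set has mass at least its diameter. Let $Z$ be a maximal $10\rho$-separated subset of $Y_r$.

If $|Y_r|\ge2$, each ball $U(y,r/30)$ with $y\in Y_r$ has mass at least $r/30$, and no member of the cover meets two of these balls. Replace the members that meet them by the balls $U(z,11\rho)$, $z\in Z$. This shows that
$$r|Y_r|/30\le\Delta_r+22\rho|Z|,$$
which is also true if $|Y_r|\le1$. It remains to prove $|Z|\le2+O(\Delta_r/\delta)$. At most two of the balls $U(z,\rho)$ contain an end of $\gamma$, and we discard these.

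Suppose that $U(z,\rho)$ violates (S2) with error $\delta$. Move the three offending points back to the preceding partition points, and delete all partition points between the outer two. This saves at least $\delta-6\eta$ and creates an arc of diameter at most $2\rho+2\eta$. The changes for different $z$ are disjoint, so there are $O(\Delta_r/\delta)$ such $z$.

For each remaining $z$, take a maximal arc $\alpha$ through $z$ inside $U(z,\rho)$, and let $v$ be its first point. Its ends are at least $2\rho-\delta$ apart, and $f=d(v,\cdot)$ satisfies (S1) on $\alpha$ with error $\delta$. If all of $U(z,Kr)$ were within $4\delta$ of $\alpha$, this ball would be $17\delta$-straight, contrary to $z\in Y_r$.

So some point of $U(z,Kr)$ is farther than $4\delta$ from $\alpha$. The ball of radius $3\delta$ around it has mass at least $3\delta$, and no member of the cover meets both this ball and $\alpha$. Hence $U(z,\rho)$ has mass at least $2\rho+2\delta$. Replacing the members that meet $U(z,\rho)$ by their union saves at least $2\delta-2\eta$. Again there are $O(\Delta_r/\delta)$ such $z$. ■

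Call a family of places **$b$-sparse** if its members of each scale $r$ split into $b$ classes, each of which becomes $(r/10)$-separated after its points are moved by $O(r)$ within $\Gamma$. Such a family has two properties. The first follows from Lemma 5.1 applied with $K+O(1)$, and the second from (S1).

- **(F1)** The scales of its members that are not $K$-straight sum to at most $bK^{O(1)}L$.
- **(F2)** If $\rho\ge r$ and $U(y,\rho+O(r))$ is $(r/20)$-straight, then $U(y,\rho)$ contains $O(b\rho/r)$ members of scale $r$.

By greedy coloring, the uncrowded internal nodes form an $N$-sparse family.

**Lemma 5.2** *If $N$ is a sufficiently large constant, the crowded nodes have total height $O(L)$.*

**Proof:** Call an internal node $C$ *anchored* if it has a child $A$ with $w(A)<0.4\,h(C)$. The anchored nodes are 8-sparse. To see this, split each phase into eight ranges of heights, each contained in some $[H,1.1H)$. Within one range the children in question have $w<0.44H$, and so by (1) they have height below $H$. They are therefore all current when the height first reaches $H$. Their medoids are at least $H-0.88H$ apart.

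Put $\theta=7/8$. If $C$ is not anchored, both children have height at least $0.4\,h(C)$, and the definition of $w$ gives $w(C)\le\theta(w(A)+w(B))$. Given a set $\mathcal A_0$ of internal nodes, let $\mathcal A_{j+1}$ consist of the children of the unanchored members of $\mathcal A_j$. Writing $w$ of a set of nodes for the sum over its members, we get
$$w(\mathcal A_0)\le\sum_{j<J}\theta^j\,w(\text{anchored members of }\mathcal A_j)+\theta^Jw(\mathcal A_J).\tag{9}$$
A member of $\mathcal A_j$ descending from $C\in\mathcal A_0$ in this way has height at least $0.4^jh(C)$. By (2), its center is within $O((j+1)h(C))$ of $c_C$.

Let $\mathcal C$ be the set of crowded nodes. Take a large constant $J$, and then $K$ large in terms of $J$.

First let $\mathcal A_0$ consist of the crowded nodes whose places are not $K$-straight. Then no node in (9) has a $K'$-straight place, for some constant $K'$. Applying (F1) to the anchored nodes and to the uncrowded nodes gives $w(\mathcal A_0)\le O_{J,N}(L)+\theta^Jw(\mathcal C)$.

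Next, for each $r$, take a maximal $3r$-separated set $Y_r$ among the centers of the other crowded nodes of scale $r$. Now let $\mathcal A_0$ consist, for all $r$, of the nodes of scale $r$ centered within $3r$ of $Y_r$. With $S=\sum_r r|Y_r|$, crowding gives $w(\mathcal A_0)\ge NS/2$.

The members of $\mathcal A_j$ that arise from one $y\in Y_r$ occupy $O(j+1)$ scales and a ball of radius $O((j+1)r)$. By (F2), those in a $b$-sparse family have total weight $O(b(j+1)^2r)$. Thus (9) gives
$$w(\mathcal A_0)\le O(1+N\theta^JJ^2)\,S+\theta^Jw(\mathcal C)\le O(1/N+\theta^JJ^2)\,w(\mathcal A_0)+\theta^Jw(\mathcal C),$$
with absolute implied constants. For large $N$ and $J$ this yields $w(\mathcal A_0)\le2\theta^Jw(\mathcal C)$.

The two choices of $\mathcal A_0$ cover $\mathcal C$. So $w(\mathcal C)\le O(L)+3\theta^Jw(\mathcal C)$, and the lemma follows from (1). ■

**Proof of Lemma 3.2:** Call a token $(A,r)$ *ordinary* unless $A$ is crowded and $h(A)>r/4$. By Lemma 5.2, the scales of the other tokens sum to $O(L)$.

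The ordinary tokens are $O(1)$-sparse. Those with $h(A)\le r/4$ are all current at the start of phase $r$, so their medoids are $(r/2)$-separated. The rest come from uncrowded nodes of three scales.

Put $K=Q^{15}$. By (F1), the ordinary tokens that are not $3K$-straight contribute $K^{O(1)}L$. Every other ordinary token $(A,r)$ that is not $Q$-regular is within $Kr$ of a crowded node $C$ with $r\le Kh(C)$. By (F2) there are $O(K)$ such tokens for each $C$ and $r$. They contribute $O(K^2)\sum_Ch(C)=O(K^2L)$. ■

For Lemma 3.3 we must show that overlap between clusters, inherited from smaller scales, cannot keep growing with the merge height. For a 1-Lipschitz $f$ define
$$\psi(A,B)=D(A,B)^2-(f(A)-f(B))^2\ \ge\ 0 .$$
The next lemma implies that the sum of $\psi$ over all pairs of current clusters never increases.

**Lemma 5.3** *If $A$ and $B$ are merged while a third cluster $E$ is current, then*
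$$\psi(A\cup B,E)\le(1-q^2)\,\psi(A,E)+(1-p^2)\,\psi(B,E).$$

**Proof:** Put $D_1=D(A,E)$, $g_1=f(A)-f(E)$ and $\psi_1=D_1^2-g_1^2$, and define $D_2,g_2,\psi_2$ likewise for $B$. The left side equals
$$p\psi_1+q\psi_2+pq\big[(g_1-g_2)^2-(D_1-D_2)^2\big].$$
It suffices to bound the bracket by $\psi_1+\psi_2$. Assume $D_1\le D_2$, and put $a=|g_1|$, $b=|g_2|$ and $c=|g_1-g_2|$. We need
$$a^2+b^2+c^2\le D_1^2+D_2^2+(D_2-D_1)^2 .$$
We have $a\le D_1$ and $b\le D_2$. Since $A,B$ is a closest pair, also $c\le D(A,B)\le D_1$.

One of $a,b,c$ is the sum of the other two. If it is $a$ or $c$, the left side is at most $2D_1^2$. If it is $b$, then $a,c\le D_1$ and $a+c\le D_2$. Convexity then gives $a^2+c^2\le D_1^2+(D_2-D_1)^2$. ■

**Proof of Lemma 3.3:** Rescale so that $r=1$, and put $K=Q^{15}$.

(a) The tokens in question are ordinary, so (F2) applies.

(b) For a node of height below 2 centered in $U(y,3Q)$, Lemma 3.1 shows that the points outside $U(y,K)$ contribute $e^{-\Omega(K)}$ to the averages used below.

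Choose $z$ on the first strand with $f(z)=f(A)$, and let $v$ be the variance of $f$ on $A$. By (S1), the average of $d(z,x)^2$ over $A$ is at most $v+O(1/K)$. The average of $d(c_A,x)^2$ is at least $v+(f(c_A)-f(A))^2$. The minimality of $c_A$ gives the first claim.

For the second claim it suffices to prove $\psi(A,B)\le Q^{-2}$. Let $u$ be a scale in $(Q^{-4}/2,Q^{-4}]$. Expand $\psi(A,B)$ by Lemma 5.3 repeatedly, always splitting the more recently created member of a pair. Stop at a pair if one of its centers is outside $U(y,2Q)$, or if both heights are below $u$. Each final pair occurs once, with coefficient at most 1.

By (a), $O(Q/u)$ distinct nodes are split, and their squared heights sum to $O(Q)$. In particular there are $O(Q^2/u^2)$ final pairs.

Suppose a final pair has a center outside $U(y,2Q)$. By (2), the chain from that node up to $A$ or $B$ has $\sum q_lh_l\ge Q-O(1)$. By Cauchy–Schwarz, $\sum q_l^2=\Omega(Q)$. The coefficient of the pair is therefore at most $\prod(1-q_l^2)=e^{-\Omega(Q)}$, while its $\psi$ is $O(Q^2)$. All such pairs together contribute $e^{-\Omega(Q)}$.

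Let $(A',B')$ be any other final pair, and put $g=|f(A')-f(B')|$. For independent uniform $x\in A'$ and $x'\in B'$, write $|f(x)-f(x')|=|g+\xi|$ with $\mathbb E\xi=0$. By Lemma 3.1, $\xi/u$ has an exponential tail. So by (S1),
$$D(A',B')-g\ \le\ \frac2K+2\,\mathbb E(|\xi|-g)_+\ \le\ \frac2K+O(u)\,e^{-\Omega(g/u)} .$$
It follows that $\psi(A',B')\le O(Q/K)+O(u^2)e^{-\Omega(g/u)}$.

Apart from $A$ and $B$ themselves, the nodes in these pairs are tokens of scale $u$. By (a) and (S1), any interval of length $u$ contains $O(1)$ of their $f$-averages. These pairs therefore contribute
$$O(Q^2/u^2)\cdot O(Q/K)+O(Q/u)\cdot O(u^2)=O(Q^{-3}).$$
This proves (b).

(c) Let $A,B$ be the children of $C$, put $h=h(C)$, and let $E$ be another cluster that is current at this merge. If $c_E\notin U(y,Q)$, then $D(E,C)\ge Q/2-O(1)\ge2h$.

Otherwise, by (b), the numbers $f(A),f(B),f(E)$ are at mutual distance at least $h-1/Q$. Since $|f(A)-f(B)|\le h$, the number $f(E)$ is not between the other two. Hence
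$$D(E,C)\ge|f(E)-pf(A)-qf(B)|\ge(1+\min\{p,q\})(h-1/Q).$$
The sibling of $C$ is a union of such clusters $E$, so the same bound holds for the height of the parent. ■
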